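\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}[1]{\mathbf{1}[#1]}
\newcommand{\C}{\mathcal{C}}

\title{Contraction in Networked Restless Bandits:\\ A Short Proof and a Three-Node Counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Networked restless multi-armed bandits model interventions whose effects spread between individuals. The main theorem of Zhang, Sun and Wang states that the Bellman operator of this model remains a $\gamma$-contraction when actions are chosen by hill-climbing. Their argument passes through an auxiliary decision process. We show that this process maximizes over all action sets. The contraction it yields has a three-line classical proof, which needs no auxiliary process and covers any fixed family of candidate actions. For hill-climbing on the current Q-function, as in their algorithm, the theorem is false, so no proof at full strength exists. For every $\gamma\in(0,1)$ we give a three-node instance on which the operator has no fixed point and value iteration fails to converge from every starting point. Under a mild nondegeneracy condition, contraction holds exactly when the budget is one arm or all arms. Finally, we show that remembering earlier hill-climbing outputs restores convergence and preserves the approximation guarantee of each update.
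\end{abstract}

\section{Introduction}

A health program with limited capacity must decide repeatedly whom to treat, and treating one person may also help that person's contacts. \citet{zsw} model this problem by the \textbf{Networked Restless Multi-Armed Bandit (NRMAB)}, in which each round of arm transitions is followed by a cascade on a graph. With $n$ arms and budget $k$, an exact Bellman update compares $\binom nk$ actions. They replace this comparison by hill-climbing, which builds the action one node at a time.

Their main result, Theorem~2 of that paper, asserts that the resulting operator $B$ is a $\gamma$-contraction in the supremum norm. The argument enlarges the state space, introduces a fractional discount and rescaled rewards, asserts an equivalence of operators, and ends with an induction. We ask how much of this is needed.

The answer depends on whether the actions being compared may change with the value function. If they may not, contraction follows from one inequality (Theorem~\ref{thm:contract}). This case includes the maximization that the auxiliary process actually performs (Proposition~\ref{prop:meta}). The inequality is the classical one, and we claim no novelty for it.

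If hill-climbing is rerun on the current Q-function, as the definition of $B$ prescribes, \textbf{the theorem is false, and we disprove it instead of proving it}. On a path with three nodes, $B$ is discontinuous and has no fixed point (Theorem~\ref{thm:counter}). The failure occurs for additive value functions with positive weights, so assuming submodularity does not help. Contraction in fact fails on every nondegenerate instance with $1<k<n$ (Theorem~\ref{thm:budget}).

The practical aim of the theorem was a convergent iteration whose updates retain the $1-1/e$ guarantee of hill-climbing. A small change to the algorithm achieves this, again by the short contraction argument (Theorem~\ref{thm:memory}).

\section{Related Works}

\paragraph{Restless bandits and cascades}
The NRMAB combines the restless bandits of \citet{whittle} with the independent cascade model studied by \citet{kkt}. Our proof of submodularity condenses the coupling of \citet{zsw}, which extends the live-edge argument of \citet{kkt}. The guarantee for hill-climbing is due to \citet{nwf}.

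\paragraph{Contraction of Bellman operators}
The proof of Theorem~\ref{thm:contract} is the standard argument of discounted dynamic programming \citep{blackwell,denardo}. \citet{ls} extend it from maximization to non-expansive ways of summarizing action values. Our counterexamples work because hill-climbing is not such a summary. It is known that value iteration with function approximation can lack a fixed point \citep{dfvr}. Our example uses exact tables and exact expectations.

\paragraph{Sequential action selection}
Unfolding a joint action into successive single choices gives a problem equivalent to the original one; see \citet[Section~6.1.4]{bt} and \citet{b19}. Proposition~\ref{prop:meta} applies this observation to the construction of \citet{zsw}, who analyze it with the multi-Bellman operator of \citet{csm}.

\paragraph{Greedy value iteration}
\citet{sat} use greedy maximization inside Bellman updates for active perception. Closest to our setting, \citet{ddk} call the analogue of $B$ the simple-greedy operator. They remark that it need not converge to a good value function, and they instead maximize over greedy outputs pooled across states. Our repair pools outputs across iterations, in the spirit of column generation. \citet{b20} proves eventual geometric convergence for a related method that stores a policy and improves it one component at a time.

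\section{Problem Setting}

\subsection{Arms and transitions}
Let $N=\{1,\dots,n\}$ be the set of arms and let $1\le k\le n$. We identify a state with its set $s\subseteq N$ of active arms, and an action with the set $A\subseteq N$ of treated arms. Feasible actions have size $k$, but the dynamics are defined for every $A$. Given $(s,A)$, each arm $v$ independently joins an intermediate set $U$ with probability $p_v(\one{v\in s},\one{v\in A})$.

\begin{assumption}\label{as:help}
Treatment never lowers the chance of activation: $p_v(i,1)\ge p_v(i,0)$ for all $v\in N$ and $i\in\{0,1\}$.
\end{assumption}

\subsection{Independent cascade}
The arms are the nodes of an undirected graph $G$. In each round, each edge $e$ is independently \emph{live} with probability $w_e\in(0,1)$. The next state $s'$ consists of $U$ and all nodes joined to $U$ by a path of live edges. We write $P_G(s'\mid U)$ for the law of this step and $P(s'\mid s,A)$ for the law of the whole round.

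\paragraph{Reward objective}
State $s$ earns $R(s)=\sum_{v\in s}r_v$, where $r_v\ge0$. Future rewards are discounted by $\gamma\in[0,1)$.

\section{Methodology}

For a value function $V:2^N\to\mathbb{R}$, put
\begin{equation}\label{eq:q}
Q_V(s,A)=R(s)+\gamma\sum_{s'}P(s'\mid s,A)\,V(s').
\end{equation}
Algorithm~\ref{alg:hc} is the action selection rule of \citet{zsw}. We break ties by an arbitrary fixed order on the nodes. Every theorem below also holds, with the same proof, if ties are resolved to give the best final value.

\begin{algorithm}[H]
\caption{Hill-climbing on $Q_V(s,\cdot)$}\label{alg:hc}
\begin{algorithmic}[1]
\STATE $A\gets\varnothing$
\WHILE{$|A|<k$}
\STATE add to $A$ a node $v\notin A$ that maximizes $Q_V(s,A\cup\{v\})$
\ENDWHILE
\RETURN $H_V(s)=A$
\end{algorithmic}
\end{algorithm}

\subsection{Submodularity of the Q-Function}

A set function $f$ is \emph{monotone} if $f(A)\le f(A')$ whenever $A\subseteq A'$. It is \emph{submodular} if $f(A)+f(A')\ge f(A\cup A')+f(A\cap A')$ for all $A,A'$. If $f$ is nonnegative, monotone and submodular, then $k$ steps of hill-climbing return a set of value at least $(1-1/e)\max_{|A|=k}f(A)$ \citep{nwf}.

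\begin{theorem}[Submodularity]\label{thm:sub}
If $V$ is monotone and submodular, then so is $Q_V(s,\cdot)$ for every $s$.
\end{theorem}

\begin{proof}
Sample the live edges and independent uniform variables $\xi_v\in[0,1]$. Let $Z(A)$ be the set reached along live edges from
\[
U(A)=\{v:\xi_v\le p_v(\one{v\in s},\one{v\in A})\}.
\]
Then $Q_V(s,A)=R(s)+\gamma\,\E V(Z(A))$. By Assumption~\ref{as:help}, the map $U$ preserves unions, and hence so does $Z$. In particular $Z$ preserves inclusion, so $V\circ Z$ is monotone, and
\begin{align*}
V(Z(A))+V(Z(A'))&\ge V(Z(A)\cup Z(A'))+V(Z(A)\cap Z(A'))\\
&\ge V(Z(A\cup A'))+V(Z(A\cap A')).
\end{align*}
Taking expectations completes the proof.
\end{proof}

Monotonicity is absent from the statement of Theorem~1 of \citet{zsw}, but it is needed. Take a single edge of weight $w$, with $U=A$ and $V(s)=2-|s|$. The expected next value is $2$, $1-w$ or $0$ according as $|A|$ is $0$, $1$ or $2$. This is not submodular, because $2(1-w)<2$.

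\subsection{Proof of Contraction for Fixed Candidate Actions}

\begin{definition}[Bellman Operators]\label{def:ops}
The hill-climbing operator is
\[
(BV)(s)=Q_V(s,H_V(s)).
\]
Given a nonempty family $\C(s)$ of feasible actions for each state, not depending on $V$, let
\[
(T_\C V)(s)=\max_{A\in\C(s)}Q_V(s,A).
\]
We write $T$ for $T_\C$ when each $\C(s)$ contains all sets of size $k$.
\end{definition}

The operator $B$ is that of Definition~1 of \citet{zsw}, which specifies that hill-climbing is run on the Q-function~\eqref{eq:q}.

\begin{theorem}[Contraction]\label{thm:contract}
For every $\C$ and all $V,W$, we have $\|T_\C V-T_\C W\|_\infty\le\gamma\|V-W\|_\infty$.
\end{theorem}

\begin{proof}
Let $d=\|V-W\|_\infty$. Since $V\le W+d$, equation~\eqref{eq:q} gives $Q_V(s,A)\le Q_W(s,A)+\gamma d$ for all $s$ and $A$. Maximizing over $A\in\C(s)$ gives $T_\C V\le T_\C W+\gamma d$. Now exchange $V$ and $W$.
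\end{proof}

The proof is unchanged if the reward also depends on the action. Taking $\C(s)$ to be a single set covers hill-climbing on a frozen Q-function. The theorem also covers $B$ itself when $k=1$, $k=n$ or $\gamma=0$, since $B=T$ in those cases.

\paragraph{Comparison with the multi-Bellman argument}
Let $\gamma>0$ and $\beta=\gamma^{1/k}$, and write the reward as $R(s,A)$. Definition~2 of \citet{zsw} introduces the following operator on functions of a state and a partial action. We omit their step counter, which equals $|A|$.
\[
(\widetilde BW)(s,A)=
\begin{cases}
\displaystyle\max_{v\notin A}\Bigl\{\frac{R(s,A\cup\{v\})-R(s,A)}{\beta^{|A|}}+\beta\,W(s,A\cup\{v\})\Bigr\},&|A|<k,\\[8pt]
\beta\,\E[W(s',\varnothing)\mid s,A],&|A|=k.
\end{cases}
\]
One round consists of $k$ selections and one transition.

\begin{proposition}[The Auxiliary Process Maximizes Exactly]\label{prop:meta}
For every $W$ and $s$,
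\[
(\widetilde B^{\,k+1}W)(s,\varnothing)=\max_{|A|=k}\Bigl\{R(s,A)-R(s,\varnothing)+\beta^{k+1}\,\E[W(s',\varnothing)\mid s,A]\Bigr\}.
\]
\end{proposition}

\begin{proof}[Proof sketch]
(Full proof in Appendix~\ref{app:meta}.) The rewards telescope, and the $k$ nested maxima range over all ordered choices of $k$ distinct nodes.
\end{proof}

\citet{zsw} take $R(s,\varnothing)=0$ and count a total discount of $\gamma$ per round, in place of $\beta^{k+1}$. With these conventions the right side is $(TV)(s)$ for $V=W(\cdot,\varnothing)$. The contraction delivered by their construction is therefore that of $T$, which Theorem~\ref{thm:contract} proves directly.

The step that fails is their Theorem~3, which identifies this operator with $B$. A nested maximum scores a node by its best completion to a set of size $k$. Algorithm~\ref{alg:hc} scores it as though no further node will be added.

\subsection{Failure of Contraction under Hill-Climbing}

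\paragraph{Intuition}
Two nodes can be almost tied as first choices and still lead to final sets of different value. The hill-climbing value then jumps at the tie. We choose the rewards so that each update moves the value function to the other side of the tie.

\paragraph{The instance}
Fix $\gamma\in(0,1)$. Let $G$ be the path $1-2-3$ with both edge weights equal to $1/2$, and set
\begin{equation}\label{eq:instance}
k=2,\qquad U=A\cup(s\cap\{1\}),\qquad (r_1,r_2,r_3)=\bigl(6-\tfrac32\gamma,\ 4,\ 4\bigr).
\end{equation}
Thus treatment always succeeds, and only node~1 stays active unaided. Assumption~\ref{as:help} holds.

\begin{theorem}[No Fixed Point]\label{thm:counter}
On instance~\eqref{eq:instance}:
\begin{enumerate}
\item[(a)] $B$ is discontinuous, even on additive value functions with positive weights.
\item[(b)] For every $V_0$, the iterates $V_t=B^tV_0$ satisfy $\|V_{t+1}-V_t\|_\infty\ge\gamma/2$ for all large $t$.
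\end{enumerate}
In particular, $B$ has no fixed point and is not a contraction in any norm.
\end{theorem}

\begin{proof}
For real $c$ and $\theta$, define
\[
V_{c,\theta}(s)=c+\theta\,\one{1\in s}+4\,\one{2\in s}+4\,\one{3\in s}.
\]
The transition law depends on $s$ only through $\one{1\in s}$. For any $V$, the same is therefore true of $H_V(s)$ and of $(BV)(s)-R(s)$. So every function in the image of $B$ has the form $V_{c,\theta}$.

Now let $V=V_{c,\theta}$. Given $U$, the expected value of $V(s')$ is $c+F(U)$, where $F$ is as follows.
\begin{center}
\begin{tabular}{ccccc}
\toprule
$U$&$\Pr(1\in s')$&$\Pr(2\in s')$&$\Pr(3\in s')$&$F(U)$\\
\midrule
$\{1\}$&$1$&$1/2$&$1/4$&$\theta+3$\\
$\{2\}$&$1/2$&$1$&$1/2$&$\theta/2+6$\\
$\{3\}$&$1/4$&$1/2$&$1$&$\theta/4+6$\\
$\{1,2\}$&$1$&$1$&$1/2$&$\theta+6$\\
$\{1,3\}$&$1$&$3/4$&$1$&$\theta+7$\\
$\{2,3\}$&$1/2$&$1$&$1$&$\theta/2+8$\\
$\{1,2,3\}$&$1$&$1$&$1$&$\theta+8$\\
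\bottomrule
\end{tabular}
\end{center}
If $1\in s$, then $U=A\cup\{1\}$. For every $\theta$, hill-climbing picks node~3 and then node~2, reaching $F=\theta+8$. If $1\notin s$, then $U=A$, and the table determines the output $H$:
\begin{itemize}
\item For $4<\theta<6$, it picks node~2 and then node~1, so $F(H)=\theta+6$.
\item For $\theta>6$, it picks node~1 and then node~3, so $F(H)=\theta+7$.
\item For $\theta=6$, it follows one of these two runs.
\end{itemize}

\emph{(a)} For $0<\varepsilon<2$, we have $\|V_{0,6+\varepsilon}-V_{0,6-\varepsilon}\|_\infty=2\varepsilon$, whereas
\[
(BV_{0,6+\varepsilon})(\varnothing)-(BV_{0,6-\varepsilon})(\varnothing)=\gamma(13+\varepsilon)-\gamma(12-\varepsilon)=\gamma(1+2\varepsilon).
\]

\emph{(b)} Write $BV_{c,\theta}=V_{c',\theta'}$. Subtracting the value at $\varnothing$ from the value at $\{1\}$ gives
\[
\theta'=r_1+\gamma\bigl(\theta+8-F(H)\bigr).
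\]
Since $H$ is a pair, the bracket equals $2$, $1$ or $\theta/2$. As $r_1>4$, it follows that $\theta'>4+\min\{0,\theta\}$. A negative $\theta$ thus increases by more than $4$, and a nonnegative $\theta$ is sent above $4$. So $\theta>4$ after finitely many updates. From then on,
\[
\theta'=\begin{cases}6+\gamma/2,&4<\theta<6,\\ 6-\gamma/2,&\theta>6,\end{cases}
\]
and $\theta=6$ is sent to one of these two values. Hence $V_t(\{1\})-V_t(\varnothing)$ eventually alternates between $6-\gamma/2$ and $6+\gamma/2$. It changes by $\gamma$ at each step, so one of its two terms changes by at least $\gamma/2$.
\end{proof}

The loss of contraction does not depend on this particular graph or on deterministic arms. Call a state $s$ \emph{responsive} if $p_v(\one{v\in s},1)>p_v(\one{v\in s},0)$ for every $v$.

\begin{theorem}[Budgets That Allow Contraction]\label{thm:budget}
Consider any NRMAB with $\gamma>0$ and at least one responsive state. If $k\in\{1,n\}$, then $B$ is a $\gamma$-contraction. Otherwise $B$ is discontinuous.
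\end{theorem}

\begin{proof}[Proof sketch]
(Full proof in Appendix~\ref{app:budget}.) At a responsive state $s$, the matrix $P(s'\mid s,A)$, indexed by all subsets $A$ and $s'$, is invertible. Every set function therefore occurs as $Q_V(s,\cdot)$, including those at which the hill-climbing value jumps.
\end{proof}

\subsection{Value Iteration with Remembered Hill-Climbing}

In the counterexample, hill-climbing finds the good action $\{1,3\}$ and discards it one update later. Algorithm~\ref{alg:memory} keeps every action that it has found.

\begin{algorithm}[H]
\caption{Hill-climbing value iteration with memory}\label{alg:memory}
\begin{algorithmic}[1]
\STATE choose any $V_0$, and set $\C_0(s)=\varnothing$ for all $s$
\FOR{$t=0,1,2,\dots$}
\STATE $\C_{t+1}(s)\gets\C_t(s)\cup\{H_{V_t}(s)\}$ for all $s$
\STATE $V_{t+1}\gets T_{\C_{t+1}}V_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Convergence with Memory]\label{thm:memory}
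For every NRMAB and every $V_0$, Algorithm~\ref{alg:memory} has the following properties.
\begin{enumerate}
\item[(a)] There are an index $\tau$ and a stationary policy $\pi$, with value function $V^\pi$, such that $\|V_t-V^\pi\|_\infty\le\gamma^{t-\tau}\|V_\tau-V^\pi\|_\infty$ for all $t>\tau$.
\item[(b)] For all $t$, we have $BV_t\le V_{t+1}\le TV_t$. If $V_t$ is nonnegative, monotone and submodular, then $V_{t+1}\ge(1-1/e)\,TV_t$.
\end{enumerate}
\end{theorem}

\begin{proof}
The families $\C_t(s)$ only grow, and there are finitely many states and actions. So $\C_t$ equals a fixed $\C$ for all $t\ge\tau$, for some $\tau\ge1$. By Theorem~\ref{thm:contract} and Banach's fixed-point theorem, $T_\C$ has a unique fixed point $V_\infty$, and each later update multiplies the distance to it by at most $\gamma$. Let $\pi(s)$ maximize $Q_{V_\infty}(s,\cdot)$ over $\C(s)$. Then $V_\infty(s)=Q_{V_\infty}(s,\pi(s))$. The function $V^\pi$ satisfies the same equation, whose solution is unique by Theorem~\ref{thm:contract}. This proves (a).

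For (b), the family $\C_{t+1}(s)$ contains $H_{V_t}(s)$ and consists of feasible actions. The last claim follows from Theorem~\ref{thm:sub} and the bound of \citet{nwf}.
\end{proof}

\section{Results \& Discussion}

\subsection{Behavior on the Three-Node Path}
Table~\ref{tab:run} follows the three iterations on instance~\eqref{eq:instance}. Its entries are exact and come from the values of $F$ above. Starting from $V_0=0$, every later iterate of $B$ is a nonnegative constant plus an additive function with positive weights. The $1-1/e$ guarantee therefore holds at every update, yet the iteration oscillates forever.

\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\toprule
&$t=1$&$t=2$&$t=3$&$t=4$&$t=5$\\
\midrule
Exact operator $T$&5.25&5.75&5.75&5.75&5.75\\
Hill-climbing operator $B$&5.25&6.25&5.75&6.25&5.75\\
Algorithm~\ref{alg:memory}&5.25&6.25&5.75&5.75&5.75\\
\bottomrule
\end{tabular}
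\caption{The difference $V_t(\{1\})-V_t(\varnothing)$ for $\gamma=1/2$ and $V_0=0$, with ties going to the smallest node.}
\label{tab:run}
\end{table}

The example also survives if cascades stop after one hop. Only two values of $F$ change, to $F(\{1\})=\theta+2$ and $F(\{3\})=6$. The tie moves to $\theta=8$, and the same argument applies with $r_1=8-\frac32\gamma$.

\subsection{Computational Cost}
At iteration $t$, Algorithm~\ref{alg:memory} makes at most $nk$ evaluations of $Q_{V_t}$ per state for hill-climbing, and at most $t$ more for stored actions. Like iteration of $B$, it visits all $2^n$ states. We give no bound on $\tau$, and we do not claim that submodularity of $V_t$ persists on general instances.

\section{Conclusion \& Future Work}
The valid part of the NRMAB contraction theorem needs only the classical argument for a maximum over fixed actions. Its extension to hill-climbing on the current Q-function is false, already on three nodes. Storing past actions recovers convergence. These results concern exact value iteration and do not contradict the empirical findings of \citet{zsw}. It would be useful to bound the number of actions that must be stored, and to find a version of the repair suited to function approximation.

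\appendix
\section{Technical Appendices}

\subsection{Full Proof of Proposition~\ref{prop:meta}}\label{app:meta}

\begin{proof}
Fix $s$, and put $g(D)=R(s,D)+\beta^{k+1}\E[W(s',\varnothing)\mid s,D]$ for $|D|=k$. We show by downward induction on $j=|A|$ that
\[
(\widetilde B^{\,k-j+1}W)(s,A)=\beta^{-j}\Bigl(\max_{D\supseteq A,\ |D|=k}g(D)-R(s,A)\Bigr).
\]
For $j=k$, this is the definition of $\widetilde B$. For $j<k$, substitute the formula for each set $A\cup\{v\}$ into the definition of $\widetilde B$. The terms $R(s,A\cup\{v\})$ cancel, leaving
\[
\beta^{-j}\Bigl(\max_{v\notin A}\ \max_{D\supseteq A\cup\{v\},\ |D|=k}g(D)-R(s,A)\Bigr).
\]
Every $k$-set containing $A$ contains some $v\notin A$, so the double maximum ranges over all such sets. The case $j=0$ is the proposition.
\end{proof}

\subsection{Full Proof of Theorem~\ref{thm:budget}}\label{app:budget}

\begin{proof}
If $k\in\{1,n\}$, then $B=T$ and Theorem~\ref{thm:contract} applies. Suppose $1<k<n$, and fix a responsive state $s$.

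Let $M(A,s')=P(s'\mid s,A)$, where $A$ and $s'$ range over all subsets of $N$. Then $M=KL$, where $K(A,U)$ is the law of the arm transitions and $L(U,s')=P_G(s'\mid U)$. Writing $i_v=\one{v\in s}$, the matrix $K$ is the Kronecker product of the matrices
\[
\begin{pmatrix}1-p_v(i_v,0)&p_v(i_v,0)\\ 1-p_v(i_v,1)&p_v(i_v,1)\end{pmatrix},\qquad v\in N.
\]
Their determinants are $p_v(i_v,1)-p_v(i_v,0)>0$, so $K$ is invertible. A cascade only adds nodes, so $L$ is triangular when sets are ordered by size. Its diagonal entry at $U$ is the product of $1-w_e$ over the edges leaving $U$, which is positive. Hence $M$ is invertible.

For real $\varepsilon$, define
\[
f_\varepsilon(A)=|A|+\one{n\in A}\Bigl(\varepsilon-\frac{|A|-1}{2n}\Bigr),
\qquad V_\varepsilon=\gamma^{-1}M^{-1}f_\varepsilon.
\]
Then $V_\varepsilon$ is continuous in $\varepsilon$, and $Q_{V_\varepsilon}(s,A)=R(s)+f_\varepsilon(A)$. If $n\notin A$, adding node $n$ to $A$ increases $f_\varepsilon$ by $1+\varepsilon-|A|/(2n)$, while adding any other new node increases it by $1$.

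For $\varepsilon>0$, hill-climbing therefore picks node $n$ first. For $\varepsilon<0$ it never picks node $n$, because $n-1\ge k$ other nodes are available. Thus
\[
(BV_\varepsilon)(s)=R(s)+
\begin{cases}
k+\varepsilon-\dfrac{k-1}{2n},&\varepsilon>0,\\[6pt]
k,&\varepsilon<0.
\end{cases}
\]
The one-sided limits at $\varepsilon=0$ differ by $(k-1)/(2n)>0$, so $B$ is discontinuous.
\end{proof}

\end{document}
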